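# Borrowing Strength in Normal Location Mixtures Without Recovering the Components

Claude

*Autonomous unpublished manuscript*

Borrowed strength estimation fits a mixture to a pooled image and then refits only the weights in each scan region. Its justification has been that the pooled fit recovers the true components, which can take a sample exponential in their number. We show that recovery is unnecessary for normal location mixtures with known covariance, once the weight vector is replaced by a positive semidefinite matrix.

Suppose the regional mixing distributions are supported on $k$ balls of bounded radius, placed anywhere. Then, for each $\eta>0$, every pooled fit with Hellinger error $\varepsilon$ represents the regional densities with average squared Hellinger error at most $\varepsilon^{1-\eta}$ times a polynomial in $k$, the dimension, and the fitted order. No separation, correct order, or common components are required, and the exponent cannot exceed 1.

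For independent observations and $m$ shared components with bounded means in $\mathbb R^d$, the risk is at most of order $m^2/n+m\sqrt{d/N}$, up to logarithms, for regional and pooled sample sizes $n$ and $N$. In a high-dimensional regime, no pooled procedure avoids the second term. Ordinary weights, or an unknown covariance in high dimension, force rates whose exponents tend to zero as $m$ grows.

KEY WORDS: Borrowed strength; Density estimation; Hellinger distance; Minimax risk; Misspecification; Mixture models; Profile likelihood; Spatial scan analysis.

---

A scan for regions of interest compares density estimates from many small windows of an image. Each window holds few observations, whereas the image holds many. Priebe (1996) and Priebe and Chen (2001) exploited this by estimating mixture components from the pooled observations and only the mixing coefficients from each window.

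The theory of Priebe and Chen assumes that all regions share their components, that the order is known, and that the Fisher information is nonsingular. They left misspecification as an open problem. They also suggested that, for multivariate features, the dimension should affect only the pooled step. Both points lead to one question: what does a good fit to the pooled density imply about the regions?

Let $\phi$ be the standard normal density on $\mathbb R^d$, and let region $i$ have density

$$\alpha^i(\xi)=\int\phi(\xi-\psi)\,dG^i(\psi),\qquad i=1,\dots,I. \tag{1}$$

Any known nonsingular covariance reduces to (1) by a linear transformation. For regional proportions $p^i$, the pooled density is $\alpha^0=\sum_ip^i\alpha^i$, with mixing distribution $G^0=\sum_ip^iG^i$. We use the Hellinger distance, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

The usual answer goes through the component means, and it is expensive. For $m$ components with bounded means, the minimax error for $G^0$ from $N$ observations is of order $(d/N)^{1/4}+N^{-1/(4m-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020; Doss, Wu, Yang, and Zhou 2023). Recovery from polynomially many observations in high dimension requires separation of order $\sqrt{\log m}$ (Regev and Vijayaraghavan 2017). Separation is likewise assumed by Ge, Tang, Fan, and Jin (2024), who transferred a fitted mixture to a second task.

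Other approaches do not keep the pooled components. For finite mixtures, one can estimate the subspace spanned by the means (Vempala and Wang 2004; Doss et al. 2023), but the means must then be fitted anew in each region. Fan, Ke, and Shi (2026) and Nguyen and Ho (2026) studied component recovery when the group labels are retained.

We show that the fitted components serve the regions whether or not they resemble the true ones. The regional model has to be enlarged, but its size does not depend on $d$ and its log-likelihood remains concave.

Section 1 defines the estimates. Section 2 gives the main inequality (Theorem 1), the resulting risk bounds, and three lower bounds. Section 3 applies them to scanning, and Section 4 discusses limitations. Proofs are in the Appendix. Throughout, $C$ and $c$ are positive universal constants unless subscripted.

## 1. MATRIX WEIGHT ESTIMATES IN SPATIAL SCAN ANALYSIS

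For the sampling results, each region contains $2n$ observations, $n\ge2$, and all observations are independent. Thus $p^i=1/I$. We pool the first $n$ observations of every region, $N=In$ in all, and keep the second $n$ for the regional step.

### 1.1 The Pooled Fit

Write the pooled fit and its error as

$$\hat\alpha^0(\xi)=\int\phi(\xi-\psi)\,d\hat G(\psi)=\sum_{t=1}^m\hat\lambda_t\,\phi(\xi-\hat\psi_t),\qquad \varepsilon=h(\alpha^0,\hat\alpha^0).$$

The approximation results hold however this fit was obtained.

For the risk bounds we use a version of the $\rho$-estimator (Baraud and Birgé 2018; for mixtures, Lecestre 2023). Let $T(q,q')$ be the sample average of $(q'-q)/(q'+q)$. Let $\mathcal F$ be the class of mixtures with at most $m$ components, with means either unrestricted or confined to a given ball. Take $\hat\alpha^0\in\mathcal F$ to minimize $\sup_{q'\in\mathcal F}T(q,q')$ to within $1/N$. For measurability, the parameters may be restricted to a countable dense set.

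### 1.2 The Regional Profile Likelihood

Put $e_\psi(\xi)=\sqrt{\phi(\xi-\psi)}$. In $L^2(\mathbb R^d)$ we have $\langle e_\psi,e_{\psi'}\rangle=\exp(-|\psi-\psi'|^2/8)$. Merge any coincident fitted means, and define

$$\mathcal M=\Big\{\sum_{s,t}\Lambda_{st}\,e_{\hat\psi_s}e_{\hat\psi_t}\ :\ \Lambda\succeq0,\ \ \sum_{s,t}\Lambda_{st}\langle e_{\hat\psi_s},e_{\hat\psi_t}\rangle=1\Big\}. \tag{2}$$

Every member of $\mathcal M$ is a probability density. Diagonal $\Lambda$ give the ordinary borrowed strength model. An off-diagonal entry adds a signed multiple of the normal density centered midway between two fitted means. Densities of this form are the positive semidefinite models of Rudi and Ciliberto (2021).

The *matrix weight estimate* $\hat\alpha^i$ maximizes, over $\mathcal M$, the likelihood of the second half of region $i$. This is the maximization of a concave function over a compact convex set of dimension less than $m(m+1)/2$.

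## 2. COMPARISONS

### 2.1 Comparison Between Pooled and Regional Errors

The average approximation error of the regional model is

$$A=\sum_ip^i\min_{q\in\mathcal M}h^2(\alpha^i,q).$$

In low dimension it can be bounded with no assumption beyond (1).

**Proposition 1.** For arbitrary $G^1,\dots,G^I$ and any pooled fit with $m$ components, $A\le2^{d+2}m\,\varepsilon$.

*Proof.* See Appendix A.1.

A univariate normal density with variance at least 1 has the form (1). Proposition 1 therefore covers regions with unequal component variances above a known floor, provided that the fitted components have the floor variance.

The factor $2^d$ makes this bound useless for high-dimensional features. Our main result replaces it by a polynomial. Let $d_*\le d$ be the dimension of the affine hull of the support of $G^0$ together with the fitted means.

**Theorem 1.** Consider model (1) and any pooled fit with $m$ components.

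1. Suppose $G^0$ is supported on a union of $k$ closed balls of radius $R\ge0$, with arbitrary centers. For each $\eta\in(0,1)$ there is a $C_\eta$, depending only on $\eta$, such that
$$A\le C_\eta\,(k+m)^{C_\eta}\,e^{C_\eta R^2}\,d_*\,\varepsilon^{1-\eta}.$$
2. Suppose $G^0$ has at most $k$ atoms, and one ball of radius $R$ contains these atoms and the fitted means. Then
$$A\le4e^{R^2/2}\sqrt k\;\varepsilon.$$

*Proof.* See Appendix A.2.

Part 1 allows each region its own continuous mixing distribution. If $G^0$ has $k$ atoms, we may take $R=0$, and then $d_*\le k+m$. In that case the bound does not depend on the dimension, the weights, or the positions of the means.

The exponent cannot exceed 1, and the factor $\sqrt k$ in part 2 has the right order. To see this, let $k$ be even, let $0<\delta\le1$, and take orthonormal vectors $u_1,\dots,u_{k/2}$. Give $k$ equally weighted regions the densities $\phi(\cdot\pm\delta u_j)$, and fit $\hat\alpha^0=\phi$. Then

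$$A=2(1-e^{-\delta^2/8})\ge\delta^2/5,\qquad \varepsilon^2\le\chi^2(\alpha^0,\phi)=\tfrac2k(\cosh\delta^2-1)\le2\delta^4/k.$$

Hence $A\ge\sqrt k\,\varepsilon/8$. With $2d$ atoms in a single unit ball, the same example shows that part 1 needs some power of $d_*$.

### 2.2 Risk of the Matrix Weight Estimate

Define $\mathrm{Risk}=I^{-1}\sum_iE\,h^2(\alpha^i,\hat\alpha^i)$.

**Theorem 2.** Under (1), the estimates of Section 1 satisfy

$$\mathrm{Risk}\le C\Big\{\frac{m^2\log n}{n}+EA\Big\},\qquad E\varepsilon^2\le C\Big\{\inf_{q\in\mathcal F}h^2(\alpha^0,q)+\frac{md\log(mN)}N\Big\}. \tag{3}$$

In particular, suppose the regions share at most $m$ components. For arbitrary means and unrestricted $\mathcal F$,

$$\mathrm{Risk}\le C\frac{m^2\log n}{n}+C_\eta m^{C_\eta}\Big(\frac{d\log(mN)}N\Big)^{(1-\eta)/2}. \tag{4}$$

If the means lie in a known ball of radius $R$, and $\mathcal F$ is confined to that ball, then

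$$\mathrm{Risk}\le C\frac{m^2\log n}{n}+Ce^{R^2/2}\,m\sqrt{\frac{d\log(mN)}N}. \tag{5}$$

*Proof.* See Appendix A.3.

Thus the dimension enters only through the pooled sample, and a pooled sample of size polynomial in $m$ suffices. Combining (3) with Proposition 1 or Theorem 1 also gives bounds for a misspecified order and for infinite mixtures.

### 2.3 Comparison With Other Pooled Procedures

Form two pools from the first and second halves of all regions, erasing the region labels and the order. A procedure is *pooled* if its estimate of $\alpha^i$ uses only these pools and the observations of region $i$. The matrix weight estimate and the estimate of Priebe and Chen are both pooled.

**Theorem 3.** Consider regions that share $m$ normal components and have arbitrary weights.

1. Let the covariance be the identity and the means lie in the unit ball. Suppose $m$ is even, $m\le d$, $m$ divides $I$, and $d\ge C\log N$. Every pooled procedure has maximum risk at least
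$$c\min\big\{1,\ d/n,\ m\sqrt{d/N}\big\}.$$
2. Let the means be arbitrary, and let the components have a common unknown covariance with eigenvalues in $[1/2,1]$. Suppose $m$ and $I$ are even and $d\ge C\log N$. Every pooled procedure has maximum risk at least
$$c\min\big\{1,\ d/n,\ (d/N)^{1/(2m)}\big\}.$$
3. Let $d=1$, with unit variances and means in $[-1,1]$. Suppose $m\ge2$, $2m$ divides $I$, and $N\ge C_m$. Consider any procedure that selects at most $m'$ unit-variance normal components from the pools alone and estimates each $\alpha^i$ by an ordinary mixture of them. Its maximum risk is at least
$$c_m\,(m')^{-4}N^{-2/(2m-1)}.$$

*Proof.* See Appendix A.4.

Under the conditions of part 1, the bound (5) with $R=1$ is minimax among pooled procedures, up to logarithms, whenever $m^2/n\le m\sqrt{d/N}\le\min(1,d/n)$. The square root is the cost of erasing the labels. With the labels retained, a risk of order $(m/n+md/N)\log(mN)$ is attainable (Appendix A.3).

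Part 2 shows that (4) does not extend to an unknown covariance, for any pooled procedure.

Part 3 shows why the regional model must be enlarged. Fix $m$ and $m'$. For a risk of order $1/n$, ordinary weights need $N$ of order at least $n^{m-1/2}$. Matrix weights need only $n^2$, up to logarithms.

## 3. APPLICATION

The estimates give the following procedure for marking candidate regions of interest at a contrast $\gamma>0$.

Step 1: Fit $\hat\alpha^0$ to the pooled first halves.

Step 2: Maximize each regional likelihood over $\mathcal M$ to obtain $\hat\alpha^i$.

Step 3: Mark region $i$ if $h(\hat\alpha^i,\hat\alpha^0)>2\gamma$.

Suppose background regions have $h(\alpha^i,\alpha^0)\le\gamma$ and target regions have $h(\alpha^i,\alpha^0)\ge3\gamma$. By the triangle inequality, a mistake at region $i$ requires $h(\hat\alpha^i,\alpha^i)+\varepsilon\ge\gamma$. The expected fraction of mistaken regions is therefore at most

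$$2(\mathrm{Risk}+E\varepsilon^2)/\gamma^2.$$

Theorem 2 controls this quantity even if the pooled fit merges or misplaces components. Because it is an average over regions, it is informative about targets that occupy a larger fraction of the image than the bound.

## 4. DISCUSSION

For the normal location mixtures considered here, a good pooled density estimate is enough for borrowing strength. The exponent $1/(4m-2)$ that governs recovery of the means does not appear in the regional risk.

The proof starts from a familiar device, integrating a square that vanishes at the fitted atoms (Lindsay 1989). A related comparison of integral operators through a squared kernel was used by Gauthier and Suykens (2018). The additional work lies in avoiding exponential factors. A commutator identity reduces the problem to $md_*+1$ squares per ball. Each square is then localized using only $k+m$ directions and bounded by analytic continuation.

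Several limitations remain. Our proof gives a polynomial of degree $O(\eta^{-4})$ in part 1 of Theorem 1, so that bound is not a numerical guide. We do not know whether $\eta=0$ is possible there, or whether the assumption of $k$ balls can be dropped while keeping a polynomial factor. The pooled fit is not claimed to be efficiently computable. Finally, the risk bounds assume independent observations, although Proposition 1 and Theorem 1 are deterministic and apply under any dependence or overlap.

## APPENDIX: PROOFS

Let $V$ be the span of the $e_{\hat\psi_t}$, with orthonormal basis $v_1,\dots,v_m$ and orthogonal projection $P$. Put

$$r(\psi)=\|(1-P)e_\psi\|^2.$$

We write $Z$ for a standard normal vector and $E_\psi f$ for $Ef(\psi+Z)$. The $e_\psi$ are coherent states, and the elementary identities for them used here can be found in Folland (1989).

### A.1 Proof of Proposition 1

**Lemma 1.** $A\le2\int r\,dG^0$.

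*Proof of the Lemma.* Since $\langle e_\psi,e_{\hat\psi_1}\rangle>0$, the unit vector $u_\psi=Pe_\psi/\|Pe_\psi\|$ is well defined. The density $q=\int u_\psi^2\,dG^i$ belongs to $\mathcal M$. The triangle inequality in $L^2(G^i)$ gives, pointwise,

$$(\sqrt{\alpha^i}-\sqrt q)^2\le\int(e_\psi-u_\psi)^2\,dG^i.$$

Integrate, use $\|e_\psi-u_\psi\|^2=2-2\sqrt{1-r(\psi)}\le2r(\psi)$, and average over $i$. ∎

We have $e_\psi(x)e_\psi(y)=e^{-|x-y|^2/8}\phi((x+y)/2-\psi)$. Hence $\langle v_t,e_\psi\rangle^2=E_\psi f_t$, where

$$f_t(x)=\int v_t(x+y/2)\,v_t(x-y/2)\,e^{-|y|^2/8}\,dy.$$

By the Cauchy–Schwarz inequality, $|f_t|\le2^d$. Since $r(\psi)=1-\sum_tE_\psi f_t$ and $\int r\,d\hat G=0$,

$$\int r\,dG^0=\sum_t\int f_t\,(\hat\alpha^0-\alpha^0)\le2^dm\,\|\hat\alpha^0-\alpha^0\|_1\le2^{d+1}m\varepsilon.$$

Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 1

We begin with three facts.

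First, if $E_\psi f^2\le K^2$ on the supports of $G^0$ and $\hat G$, the Cauchy–Schwarz inequality gives

$$\Big|\int E_\psi f\,d(G^0-\hat G)\Big|=\Big|\int f\,(\alpha^0-\hat\alpha^0)\Big|\le2K\varepsilon. \tag{A.1}$$

Second, for $0<\zeta<1$ let $\tilde f(x)=Ef(\zeta x+\sqrt{1-\zeta^2}\,Z)$. For all $\psi,\mu\in\mathbb R^d$,

$$E_\psi\tilde f=E_{\zeta\psi}f,\qquad E_\psi\tilde f^2\le\exp\Big(\frac{\zeta^2|\psi-\mu|^2}{1-\zeta^2}\Big)E_{\zeta\mu}f^2. \tag{A.2}$$

Indeed, the hypercontractive inequality of Nelson (1973) states that $(E_\mu|\tilde f|^q)^{1/q}\le(E_{\zeta\mu}f^2)^{1/2}$ for $q=1+\zeta^{-2}$. Under $E_\mu$, the ratio $\phi(\cdot-\psi)/\phi(\cdot-\mu)$ has $L^p$ norm $\exp\{(p-1)|\psi-\mu|^2/2\}$. Hölder's inequality with $p=q/(q-2)$ now gives (A.2).

Third, for a unit vector $g\perp V$, put $b=g/e_0$, so that $E_0b^2=1$. Define the entire function

$$B(w)=\int b(y)\,\phi(y)\exp(y\cdot w/2-w\cdot w/8)\,dy,\qquad w\in\mathbb C^d.$$

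For real $\psi$ and complex $w$,

$$B(\psi)=E_{\psi/2}b=e^{|\psi|^2/8}\langle g,e_\psi\rangle,\qquad |B(w)|^2\le e^{|w|^2/4}. \tag{A.3}$$

The inequality is again Cauchy–Schwarz. In particular, $B$ vanishes at every fitted mean.

#### A.2.1 Proof of Part 2

Center the ball at 0. Let $g_1,\dots,g_{k'}$, with $k'\le k$, be an orthonormal basis for the span of the vectors $(1-P)e_\psi$, where $\psi$ runs over the atoms of $G^0$. Let $b_j$ and $B_j$ correspond to $g_j$. At these atoms, $r(\psi)=\sum_j\langle g_j,e_\psi\rangle^2\le\sum_jB_j(\psi)^2$.

Take independent normal vectors $Y_1,Y_2$ with mean $\psi/2$ and identity covariance. The statistic $U=\sum_jb_j(Y_1)b_j(Y_2)$ has mean $\sum_jB_j(\psi)^2$. At $\psi=0$ its second moment is $k'$.

Condition $U$ on the sufficient statistic $(Y_1+Y_2)/\sqrt2$. This gives a function $f$ with $E_{\psi/\sqrt2}f=\sum_jB_j(\psi)^2$ and $E_0f^2\le k$. By (A.2) with $\zeta^2=1/2$ and $\mu=0$, we have $E_\psi\tilde f^2\le ke^{R^2}$ on the ball. Then (A.1) gives $\int r\,dG^0\le2\sqrt k\,e^{R^2/2}\varepsilon$, and Lemma 1 applies. ∎

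#### A.2.2 Proof of Part 1

The first lemma replaces $r$ by a short sum of squares. Its trace computation is of the kind used by Berger and Shaw (1973).

**Lemma 2.** There are vectors $g_{lt}\perp V$, for $l\le d_*$ and $t\le m$, with $\sum\|g_{lt}\|^2=md_*$, such that

$$r(\psi)\{1-r(\psi)\}\le\sum_{l,t}\langle g_{lt},e_\psi\rangle^2\quad\text{on the support of }G^0.$$

*Proof of the Lemma.* Choose coordinates in which the affine hull is $\mathbb R^{d_*}\times\{0\}$. On Schwartz functions, define $a_l=\partial_l+x_l/2$ and its adjoint $a_l^*=-\partial_l+x_l/2$. Then

$$a_le_\psi=(\psi_l/2)\,e_\psi,\qquad a_la_l^*-a_l^*a_l=1.$$

The first identity gives $a_lV\subset V$. Put $g_{lt}=(1-P)a_l^*v_t$. For each $l$,

$$\sum_t\|g_{lt}\|^2=\sum_t\|a_l^*v_t\|^2-\sum_{s,t}\langle a_lv_s,v_t\rangle^2=\sum_t\big(1+\|a_lv_t\|^2\big)-\sum_s\|a_lv_s\|^2=m.$$

Let $u=Pe_\psi$. Then

$$\langle g_{lt},e_\psi\rangle=\langle v_t,a_l(e_\psi-u)\rangle=\langle v_t,(\psi_l/2-a_l)u\rangle.$$

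Since $(\psi_l/2-a_l)u\in V$, it follows that $\sum_t\langle g_{lt},e_\psi\rangle^2=\|(a_l-\psi_l/2)u\|^2$. This vanishes for $l>d_*$.

Write $u=we_\psi$, so that $(a_l-\psi_l/2)u=e_\psi\,\partial_lw$. The Gaussian Poincaré inequality gives

$$\sum_{l,t}\langle g_{lt},e_\psi\rangle^2=E_\psi|\nabla w|^2\ge E_\psi w^2-(E_\psi w)^2=\|u\|^2-\langle u,e_\psi\rangle^2.$$

Both $\|u\|^2$ and $\langle u,e_\psi\rangle$ equal $1-r(\psi)$. ∎

**Lemma 3.** Let $\varepsilon\le1$, let $g\perp V$ be a unit vector, and let $D$ be one of the $k$ balls. Put

$$\kappa=\eta^2/9,\qquad \tau=\sqrt{2\log\{4(k+m)\}},\qquad L=2R+\tau,\qquad K=2\exp(9L^2/\kappa^2).$$

Then $\int_D\langle g,e_\psi\rangle^2\,dG^0\le4e^{R^2}K\,\varepsilon^{1-\eta}$.

*Proof of the Lemma.* Center $D$ at 0. Let $\mathcal C$ consist of the $k$ centers and the $m$ fitted means. Define

$$S=\{y:|y\cdot\mu|\le\tau|\mu|\text{ for all }\mu\in\mathcal C\},\qquad \chi(w)=\int_S\phi(y)\,e^{y\cdot w-w\cdot w/2}\,dy.$$

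The function $\chi$ is entire, and $|\chi(w)|\le e^{|\operatorname{Im}w|^2/2}\chi(\operatorname{Re}w)$. For real $w$ it equals $\Pr(Z+w\in S)$. A union bound gives $\chi(0)\ge1/2$. Since $S$ is symmetric, $\chi(w)\ge e^{-|w|^2/2}/2$ for real $w$.

Suppose $\psi$ is within $R$ of some $\mu\in\mathcal C$, as is every point in the supports of $G^0$ and $\hat G$. If $\mu\ne0$, the component of $\psi$ along $\mu$ has length at least $|\psi|-R$. The normal tail bound then gives, for real $|x|\le2$,

$$\chi(x\psi)\le\exp\{-\tfrac12(|x||\psi|-L)_+^2\}\le\exp(-x^2|\psi|^2/2+L|x||\psi|). \tag{A.4}$$

If $\mu=0$, then $|x||\psi|\le L$ and (A.4) is trivial.

We study the entire function

$$\Phi(z)=\int\chi(\kappa\psi)\,\chi(z\psi/\sqrt2)\,B(z\psi)^2\,d(G^0-\hat G)(\psi).$$

*Step 1: The value at 1.* At $z=1$ the integrand is nonnegative and vanishes at the fitted means. The lower bound on $\chi$ and (A.3) give

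$$\Phi(1)\ge\tfrac14e^{-R^2}\int_D\langle g,e_\psi\rangle^2\,dG^0.$$

*Step 2: A bound near the real axis.* Let $z=x+iy$ with $|x|\le2$ and $|y|\le\kappa/\sqrt2$. By (A.3) and (A.4), the terms in $x^2|\psi|^2$ cancel, and the modulus of the integrand is at most

$$\exp\{-(\kappa^2-y^2)|\psi|^2/2+3L|\psi|\}\le\exp(9L^2/\kappa^2).$$

Thus $|\Phi(z)|\le K$.

*Step 3: Smallness on a segment.* Let $0\le z\le z_0=\sqrt{1-2\kappa^2}$. Take independent normal vectors $Y,Y_0,Y_1,Y_2$ with identity covariance and respective means $\kappa\psi$, $z\psi/\sqrt2$, $z\psi/2$, $z\psi/2$. The integrand of $\Phi(z)$ is the mean of

$$U=1_S(Y)\,1_S(Y_0)\,b(Y_1)\,b(Y_2).$$

Put $\zeta=\sqrt{\kappa^2+z^2}$, and define

$$X=Y_0/\sqrt2+(Y_1+Y_2)/2,\qquad X'=(\kappa Y+zX)/\zeta.$$

The vector $X'$ is normal with mean $\zeta\psi$ and identity covariance, and it is sufficient for $\psi$. Hence $f(X')=E(U\mid X')$ defines a function $f$ that does not depend on $\psi$.

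We bound its second moment at $\psi=\mu\in\mathcal C$. Condition first on $(Y,X)$ and then use the conditional Cauchy–Schwarz inequality. This gives

$$E_{\zeta\mu}f^2\le\chi(\kappa\mu)\;E\big\{\Pr(Y_0\in S\mid X)\,b(Y_1)^2b(Y_2)^2\big\}. \tag{A.5}$$

Suppose $\mu\ne0$, and let $s=X\cdot\mu/|\mu|$. Given $X$, the vector $Y_0$ has the law of $(X+Z)/\sqrt2$. Therefore

$$\Pr(Y_0\in S\mid X)\le\exp\{-\tfrac12(s-\sqrt2\,\tau)_+^2\}.$$

The likelihood ratio of $(Y_0,Y_1,Y_2)$ at $\psi=\mu$ against $\psi=0$ is

$$\exp(z|\mu|s-z^2|\mu|^2/2)\le\exp\{\sqrt2\,\tau z|\mu|+\tfrac12(s-\sqrt2\,\tau)_+^2\}.$$

The product of these two bounds is at most $e^{2L|\mu|}$. At $\psi=0$, the variable $b(Y_1)^2b(Y_2)^2$ has mean 1. So (A.4) and (A.5) yield

$$E_{\zeta\mu}f^2\le\exp(-\kappa^2|\mu|^2/2+3L|\mu|)\le\exp\{9L^2/(2\kappa^2)\}.$$

For $\mu=0$ the same bound follows directly from (A.5).

Since $1-\zeta^2\ge\kappa^2$ and $R\le L/2$, (A.2) gives $E_\psi\tilde f^2\le\exp(5L^2/\kappa^2)$ for every $\psi$ within $R$ of $\mathcal C$. Also, $E_\psi\tilde f$ is the integrand of $\Phi(z)$. By (A.1), $|\Phi(z)|\le K\varepsilon$.

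*Step 4: Continuation to 1.* Consider the disk with center $z_0$ and radius $\varrho=\kappa/\sqrt2$, slit along $[z_0-\varrho,z_0]$. It contains the point 1, because $0<1-z_0\le2\kappa^2<\varrho$. By Steps 2 and 3, $|\Phi|\le K$ on the disk and $|\Phi|\le K\varepsilon$ on the slit.

The two-constants theorem (Ransford 1995, sec. 4.3) then gives $|\Phi(1)|\le K\varepsilon^{1-\omega}$, where $\omega$ is the harmonic measure of the circle seen from 1. The map $z\mapsto\sqrt{(z-z_0)/\varrho}$ takes the slit disk onto the right half of the unit disk. There the harmonic measure of the arc, seen from a real point $a$, is $(4/\pi)\arctan a$. Hence

$$\omega\le(4/\pi)\sqrt{2\sqrt2\,\kappa}\le3\sqrt\kappa=\eta.$$

Combining this with Step 1 proves the lemma. ∎

We can now prove part 1. If $d_*=0$, then $A=0$. If $\varepsilon>1$, the bound follows from $A\le2$.

Otherwise, let $\psi$ be a point of the support of $G^0$ in the ball $D$ with center $\mu$. If $1-r(\psi)\ge e^{-R^2/4}/4$, Lemma 2 bounds $r(\psi)$. If not, then $\|Pe_\psi\|<e^{-R^2/8}/2$, so

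$$\langle(1-P)e_\mu,e_\psi\rangle\ge\langle e_\mu,e_\psi\rangle-\|Pe_\psi\|\ge e^{-R^2/8}/2.$$

In either case,

$$r(\psi)\le4e^{R^2/4}\Big\{\langle(1-P)e_\mu,e_\psi\rangle^2+\sum_{l,t}\langle g_{lt},e_\psi\rangle^2\Big\}.$$

All the vectors paired with $e_\psi$ are orthogonal to $V$, and their squared norms sum to at most $md_*+1$. Apply Lemma 3 to each, sum over the balls, and use Lemma 1:

$$A\le32\,k\,(md_*+1)\,e^{5R^2/4}K\,\varepsilon^{1-\eta}.$$

Finally, $L^2\le8R^2+4\log\{4(k+m)\}$, so the right side has the required form. ∎

### A.3 Proof of Theorem 2

The next lemma adapts the argument for $\rho$-estimators, using the offset symmetrization of Liang, Rakhlin, and Sridharan (2015). We give the proof because pooled observations are not identically distributed.

**Lemma 4.** Let $\xi_1,\dots,\xi_n$ be independent, and let $\alpha$ be the average of their densities. Let $\mathcal Q$ be a class of densities, fix a positive $q_0\in\mathcal Q$, and put $f_q=(q-q_0)/(q+q_0)$. Suppose that on any $n$ points, at most $\mathcal N$ of the functions $f_q$ suffice to approximate all of them uniformly to within $2/n$. If $\hat q\in\mathcal Q$ satisfies

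$$T(\hat q,q_0)\le\sup_{q\in\mathcal Q}T(q_0,q)+1/n, \tag{A.6}$$

then $Eh^2(\alpha,\hat q)\le C\{h^2(\alpha,q_0)+(1+\log\mathcal N)/n\}$.

*Proof of the Lemma.* Write $h_0=h(\alpha,q_0)$ and $\Delta_q=\int(q-q_0)^2/(q+q_0)$, so that $\Delta_q\ge h^2(q,q_0)$. We have $\int f_qq_0=-\Delta_q/2$ and $\int f_q^2q_0\le\Delta_q$. Expanding $\sqrt\alpha$ about $\sqrt{q_0}$ and using $|f_q|\le1$ gives

$$\int f_q\alpha\le-\Delta_q/2+2h_0\sqrt{\Delta_q}+h_0^2\le-\Delta_q/4+5h_0^2,\qquad \int f_q^2\alpha\le2\Delta_q+2h_0^2.$$

Let $\mathbb P_n$ denote the sample average and $\mathbb P$ integration against $\alpha$. Put $W=\sup_q\{(\mathbb P_n-\mathbb P)f_q-\mathbb Pf_q^2/16\}$. Then, for every $q$,

$$T(q_0,q)\le-\Delta_q/8+6h_0^2+W.$$

Since $T$ is antisymmetric, (A.6) gives $\Delta_{\hat q}\le96h_0^2+16W+8/n$.

It remains to bound $EW$. The expression inside the supremum equals $(\mathbb P_n-\mathbb P)(f_q+f_q^2/32)-(\mathbb P_n+\mathbb P)f_q^2/32$. Symmetrization with independent signs $\sigma_j$ therefore gives

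$$EW\le\frac2nE\sup_q\sum_j\big\{\sigma_j(f_q+f_q^2/32)(\xi_j)-f_q^2(\xi_j)/32\big\}.$$

Given the sample, each such sum $\Sigma$ satisfies $Ee^{\Sigma/64}\le1$, because $|f_q+f_q^2/32|\le2|f_q|$. Passing to the $\mathcal N$ approximating functions changes the supremum by at most $C$. Hence $EW\le C(1+\log\mathcal N)/n$. The triangle inequality for $h$ finishes the proof. ∎

To bound $\mathcal N$, recall that $H$ half-spaces in $\mathbb R^p$ produce at most $(H+1)^p$ membership patterns.

*The regional step.* Condition on the first halves, which fixes $\mathcal M$. Each condition $f_q(\xi_j)>l/n$, for an integer $|l|<n$, is a linear inequality in $\Lambda$. Thus $\log\mathcal N\le Cm^2\log n$.

Because $\mathcal M$ is convex, the likelihood maximizer satisfies $\mathbb P_n(q_0/\hat\alpha^i)\le1$. The function $(t-1)/(t+1)$ is concave and increasing, so $T(\hat\alpha^i,q_0)\le0=T(q_0,q_0)$. This proves (A.6). Positive densities are dense in $\mathcal M$, so Lemma 4 gives the first bound in (3).

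*The pooled step.* Here (A.6) holds by construction, with $N$ in place of $n$. Write

$$f_q=1-\frac{2}{1+\sum_ts_t},\qquad s_t=\frac{\lambda_t\,\phi(\cdot-\psi_t)}{q_0}.$$

This expression is 2-Lipschitz in each $u_t=s_t/(1+s_t)$. Each condition $u_t(\xi_j)>l/(mN)$, for $1\le l<mN$, is a linear inequality in the $d+1$ parameters $(\psi_t,\ \log\lambda_t-|\psi_t|^2/2)$. A zero weight gives the same pattern as a sufficiently small one. Hence $\mathcal N\le(mN^2+1)^{m(d+1)}$, which gives the second bound in (3).

Bounds (4) and (5) follow from (3), Theorem 1 with $k=m$, and Jensen's inequality. For (4), take $R=0$ and use $d_*\le2m$. ∎

If the labels are retained, apply the estimator of Section 1.1 to the pairs $(i,\xi)$, using the class of densities $\alpha^i(\xi)/I$ with $m$ shared components. Each component now has $d+I$ linear parameters. Lemma 4 gives risk at most $Cm(d+I)\log(mN)/N$, as stated in Section 2.3.

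### A.4 Proof of Theorem 3

#### A.4.1 An Information Bound

In parts 1 and 2, the regions are divided equally among $J$ types. Their densities $\alpha_1,\dots,\alpha_J$ depend on an array $\beta$ of independent uniform signs.

Let $\mathcal D$ consist of one labeled region of each type, together with the two pools of the remaining regions in random order. For any $i$, we may take the labeled region of its type to be region $i$, without changing the law of $(\beta,\mathcal D)$. The input to $\hat\alpha^i$ is then a function of $\mathcal D$.

Given $\beta$, each pool is an independent sample from $\alpha^0$ conditioned to have equal type counts. That event has probability at least $(N+1)^{-J}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the Kullback–Leibler divergence of a pool from a standard normal sample is at most $2J\log(N+1)+N\chi^2(\alpha^0,\phi)$. The mutual information therefore satisfies

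$$\mathcal I(\beta;\mathcal D)\le E\Big\{2n\sum_{j=1}^J\mathrm{KL}(\alpha_j,\phi)+4J\log(N+1)+2N\chi^2(\alpha^0,\phi)\Big\}. \tag{A.7}$$

Suppose this is at most one eighth of the number of signs. The signs are independent, so the average information about a single sign is at most $1/8$. By Pinsker's inequality, a sign about which the information is $\iota$ is guessed wrongly with probability at least $1/2-\sqrt{\iota/2}$. The average error probability is thus at least $1/4$.

In both constructions, each type depends on a block of $d$ signs, and all blocks are represented equally often. Changing a fraction $\theta$ of a block changes the density by at least $c\delta^2\theta$ in $h^2$. Decoding the block by the candidate density nearest to $\hat\alpha^i$ then shows that the average risk is at least $c\delta^2$.

#### A.4.2 Proof of Part 1

Let $\psi_l=\delta\beta_l/\sqrt d$ for $l\le m/2$, where $\beta_l\in\{\pm1\}^d$ and $\delta\le1$. Take the $J=m$ types $\phi(\cdot\pm\psi_l)$. The required separation follows from $h^2(\phi(\cdot-\psi),\phi(\cdot-\psi'))=2-2e^{-|\psi-\psi'|^2/8}$. Since $m\le d$,

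$$E\chi^2(\alpha^0,\phi)=\frac4{m^2}\sum_{l,l'}E\{\cosh(\psi_l\cdot\psi_{l'})-1\}\le\delta^4\Big(\frac2m+\frac1d\Big)\le\frac{3\delta^4}m.$$

The right side of (A.7) is at most $mn\delta^2+4m\log(N+1)+6N\delta^4/m$. This is at most $md/16$ when $\delta^2=c\min\{1,d/n,m\sqrt{d/N}\}$ and $d\ge C\log N$. ∎

#### A.4.3 Proof of Part 2

We use the hidden direction construction of Diakonikolas, Kane, and Stewart (2017). Let $z$ have the $m$-point Gauss–Hermite distribution (Szegő 1975). It is symmetric and, because $m$ is even, has no atom at 0. It matches the standard normal moments through order $2m-1$, and none of its even moments exceeds the normal one. Consequently $Ee^{z^2/4}\le\sqrt2$ and $E|z|\ge(Ez^4)^{-1/2}\ge1/\sqrt3$.

Let $v=\beta/\sqrt d$ and $\delta^2\le1/2$, and put $\Sigma=\mathrm{Id}-\delta^2vv^{\mathsf T}$. The $J=2$ types are the laws of $\pm\delta|z|v+\Sigma^{1/2}Z$. Together they use $m$ components. By convexity, each has divergence at most $-\tfrac12\log(1-\delta^2)\le\delta^2$ from $\phi$.

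Under either type, every unit linear functional has second moment 1. Apply the inequality behind (A.1) to the functional in the direction $v-v'$. It shows that directions $v$ and $v'$ give densities of the same type at Hellinger distance at least $\delta|v-v'|/(2\sqrt3)$.

The Hermite polynomials satisfy $|He_j(z)|\le1.09\sqrt{j!}\,e^{z^2/4}$ (Abramowitz and Stegun 1964, formula 22.14.17). Expanding $\alpha^0/\phi$ in these polynomials gives

$$\chi^2(\alpha^0,\phi)=\sum_{j\ge2m}\delta^{2j}\{E\,He_j(z)\}^2/j!\le5\delta^{4m}.$$

The right side of (A.7) is at most $4n\delta^2+8\log(N+1)+10N\delta^{4m}$. This is at most $d/8$ when $\delta^2=c\min\{1,d/n,(d/N)^{1/(2m)}\}$ and $d\ge C\log N$. ∎

#### A.4.4 Proof of Part 3

We match moments, as in Heinrich and Kahn (2018) and Wu and Yang (2020), along a continuous family.

Let $Q_j$ be the Chebyshev polynomials, and let $s_0$ be a zero of $Q_m$. For $s$ in a small interval $\mathcal J$ about $s_0$, the polynomial $Q_m-\{Q_m(s)/Q_{m-1}(s)\}Q_{m-1}$ has $m$ simple zeros in $[-1,1]$, one of which is $s$. Under the arcsine law it is orthogonal to all polynomials of degree at most $m-2$. The interpolatory quadrature rule on its zeros is therefore exact through degree $2m-2$. The weights of this rule are continuous in $s$ and equal $1/m$ at $s_0$. Shrink $\mathcal J$ so that they are all at least $1/(2m)$.

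Scale the nodes by $\delta=cN^{-1/(4m-2)}$, and let $\alpha^0_s$ be the resulting normal mixture. Jensen's inequality gives $\alpha^0_{s_0}\ge e^{-\delta^2/2}\phi$. The Hermite expansion then yields

$$h^2(\alpha^0_s,\alpha^0_{s_0})\le e^{\delta^2/2}\sum_{j\ge2m-1}4\delta^{2j}/j!\le C\delta^{4m-2}.$$

Give a fraction $1/(2m)$ of the regions the density $\phi(\cdot-\delta s)$. Give the others the common mixture that makes the pooled density equal to $\alpha^0_s$.

We next compare each pool with an independent sample from $\alpha^0_s$. The two regional densities are at total variation distance $\delta'\le\delta$. They can thus be written as $(1-\delta')\nu+\delta'\nu_1$ and $(1-\delta')\nu+\delta'\nu_2$. Either kind of unordered sample is generated in the same way from the numbers of draws from $\nu_1$ and $\nu_2$. In a pool these numbers are independent binomials. In an independent sample they arise by randomly splitting one binomial.

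A binomial law with success probability $\delta'$ is within $\delta'$ in total variation of the Poisson law with the same mean (Barbour and Hall 1984). Both pairs of counts are therefore close to the same pair of independent Poisson variables, and the two kinds of sample are within $3\delta$ of each other.

It follows that the joint laws of the two pools under $s$ and $s_0$ are within $12\delta+C\sqrt N\,\delta^{2m-1}\le1/4$, for small $c$ and $N\ge C_m$.

Draw $s$ uniformly from $\mathcal J$, and put $a=\delta|\mathcal J|/(8m')$. If the pools were generated under $s_0$, some selected mean would lie within $a$ of $\delta s$ with probability at most $1/4$. Under the true law this probability is at most $1/2$.

Suppose no selected mean is that close. The function $t(\xi)=e^{-(\xi-\delta s)^2/2}$ takes values in $[0,1]$ and satisfies $E_\psi t=2^{-1/2}e^{-(\psi-\delta s)^2/4}$. Every ordinary mixture of the selected components is then at total variation distance, and hence Hellinger distance, at least

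$$2^{-1/2}(1-e^{-a^2/4})\ge a^2/8$$

from $\phi(\cdot-\delta s)$. The average risk is therefore at least $a^4/(256m)=c_m(m')^{-4}N^{-2/(2m-1)}$. ∎
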